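# Variance Bounds for Empirical Variance Minimization via Pair Swapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates for policy-gradient methods can be trained by minimizing the Empirical Variance (EV) of the gradient estimator. Kaledin, Golubev and Belomestny gave a guarantee for this criterion: with $K$ samples, the excess variance is of order $\log K/K$ with high probability, whatever the dimension of the gradient. Their argument relies on Talagrand's inequality, an entropy bound for empirical processes and a fixed-point lemma. In this paper we give a self-contained proof of about one page. It uses one finite net, the inequalities of Jensen and Markov, and the bound $\cosh z\le e^{z^2/2}$. Under the same assumptions, it improves the deviation constants and also covers inexact minimization.

## 1 Introduction

Policy-gradient methods in Reinforcement Learning estimate the gradient of the expected reward from simulated trajectories [15]. These estimates are noisy, so one usually subtracts a baseline, which changes the variance and leaves the mean intact. A direct way to choose the baseline is to minimize the sample variance of the resulting estimator. One then wants to know how far its true variance is from the best one available.

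For scalar estimators this question was studied by Belomestny, Iosipoi, Paris and Zhivotovskiy [2]. An earlier version of that work [3] avoids symmetrization, but it treats a different procedure, which minimizes over a deterministic net. Kaledin, Golubev and Belomestny [8] adapted the scalar analysis to vector-valued estimators. Their main result, [8, Theorem 2], is the subject of this paper.

The sample variance is a U-statistic, so its terms are dependent. Hoeffding [7] reduced such statistics to sums over disjoint pairs by averaging over permutations. Clémençon, Lugosi and Vayatis [5] used this device for slow rates. For fast rates they separated a linear part from a degenerate remainder, as is also done in [8]. The same averaging has been used to transfer Talagrand-type inequalities to U-processes [12, 13].

For independent terms, it is well known that convexity bounds the second moment of the excess squared loss by its mean [10], and that a negative quadratic term can replace localization [9, 11, 16]. Swapping observations with a ghost sample goes back to Vapnik and Chervonenkis [14], and exponential-moment versions are due to Audibert [1] and Catoni [4]. The closest antecedent of our probabilistic step is the work of Grünwald, Steinke and Zakynthinou [6]: our two-point inequality (6) is a version of their Lemma 1. We combine these ideas into a direct proof for EV-minimization and prove every step we need.

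### 1.1 Main Contributions

- We prove [8, Theorem 2] at full strength without a concentration inequality for suprema, chaining, localization or a decomposition of the U-statistic. Vectors enter only through the triangle inequality and the expansion of a square, so the dimension never appears.
- The bound holds simultaneously over the whole class of estimators. It therefore also applies to baselines that are trained only approximately.
- We bypass a lemma of [8] that is incorrect as stated (see Section 3.2).

## 2 EV-Minimization

### 2.1 Preliminaries

Let $K\ge2$ and let $X,X',X_1,\dots,X_K$ be independent with law $P$ on $\mathcal X\subset\mathbb R^d$. Denote by $P_K$ the empirical measure of $X_1,\dots,X_K$ and by $\|\cdot\|$ the Euclidean norm. For a bounded measurable $h:\mathcal X\to\mathbb R^D$, put

$$
V(h):=\mathbb E\|h(X)-\mathbb Eh(X)\|^2,\qquad V_K(h):=\frac1{K-1}\sum_{k=1}^K\|h(X_k)-P_Kh\|^2 .
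$$

We are given a class $\mathcal H$ of such functions with a common mean. In the policy-gradient setting, $X$ is a trajectory, each $h\in\mathcal H$ is the gradient estimator built from one baseline, and the common mean is the true gradient.

Let $h_*$ minimize $V$ over $\mathcal H$, and let $h_K$ be any minimizer of $V_K$ over $\mathcal H$. The quantity to be bounded is the excess risk $V(h_K)-V(h_*)$. As is customary, and as is implicit in [8], suprema over $\mathcal H$ are taken to be measurable.

### 2.2 Variance Representation in Terms of Pairs

Set $q_h(x,y):=\frac12\|h(x)-h(y)\|^2$. Expanding the squares gives

$$
V(h)=\mathbb E\,q_h(X,X'),\qquad V_K(h)=\frac1{K(K-1)}\sum_{j\ne k}q_h(X_j,X_k). \tag{1}
$$

Thus $V(h)$ is the mean of $q_h$ on a fresh pair, and $V_K(h)$ is its mean on a pair drawn from the sample without replacement.

## 3 Theoretical Guarantees

### 3.1 Bound for the Excess Risk

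We work under the three assumptions of [8].

**Assumption 1.** $\|h(x)\|\le b$ for all $h\in\mathcal H$ and $x\in\mathcal X$.

**Assumption 2.** The minimizer $h_*$ is unique, and $h_*+s(h-h_*)\in\mathcal H$ whenever $h\in\mathcal H$ and $s\in[0,1]$.

**Assumption 3.** For some $\alpha\ge2$ and $c>0$, the covering numbers in the norm $\|h\|_{L^2(P_K)}=(P_K\|h\|^2)^{1/2}$ satisfy

$$
\mathcal N(\mathcal H,\|\cdot\|_{L^2(P_K)},u)\le(c/u)^\alpha\quad\text{a.s., for every }u\in(0,b].
$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $t>0$.*

*(a) Fix $u\in(0,b]$. With probability at least $1-2e^{-t}$, every $h\in\mathcal H$ satisfies*

$$
V(h)-V(h_*)\le2\big(V_K(h)-V_K(h_*)\big)+\frac{512b^2}{K}\Big(\alpha\log\frac cu+t\Big)+64bu. \tag{2}
$$

*(b) Put $C:=1024\,\alpha b^2\log_2(4c/b)$. With probability at least $1-2e^{-t}$,*

$$
V(h_K)-V(h_*)\le\max\Big\{C\,\frac{\log K}{K},\ \frac{1024\,b^2t}{K}\Big\}. \tag{3}
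$$

The complete proof is in the Supplementary Materials. For comparison, [8, Theorem 2] asserts that with probability at least $1-4e^{-t}$,

$$
V(h_K)-V(h_*)\le\max\Big\{C_1\frac{\log K}K,\ C_2\frac{\log K}K,\ \frac{8(40b^2t+72b^2)}{3K},\ \frac{9216\,b^2t}{K}\Big\}
$$

for some $C_1,C_2$ independent of $D$ and $K$. This follows from (3) with $C_1=C_2=C$. Part (a) shows in addition that an optimization error $\eta$ in $V_K$ increases the bound by at most $2\eta$.

### 3.2 Relation to the Original Proof

The proof in [8] restricts attention to the set $\mathcal H(\delta)$ of functions with excess risk below $\delta$, and splits $V_K$ into an empirical mean and a degenerate remainder. The first part requires Talagrand's inequality and an entropy bound for an expected supremum. The second requires the bounded differences inequality and another expected supremum. A fixed-point lemma then removes $\delta$.

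We keep $V_K$ in one piece. This is possible because Assumption 2 controls the second moment of the whole kernel $q_h-q_{h_*}$. A condition of this kind is restrictive in ranking problems [5], but here it holds automatically. It remains to estimate a single exponential moment.

This route also avoids a gap. To handle the remainder, the last lemma of the subsection "Bounding the Suprema" in [8] claims that Assumption 1 alone implies

$$
\mathbb E\sup_{h\in\mathcal H(\delta)}\|(P-P_K)h\|\le 2b/\sqrt K .
$$

Its proof moves the expectation over random signs inside the supremum. For a counterexample, let $P$ be uniform on $[0,1]$ and let $\mathcal H=\{b\mathbf 1_F: F\text{ finite}\}$. All these functions have mean and variance zero, yet the supremum equals $b$, so the claim fails for $K>4$. The example refutes only the lemma, and this supremum does not occur in our proof.

## 4 Conclusion

The dimension-free rate $\log K/K$ for EV-minimization follows from comparing pairs drawn from the sample with fresh pairs. The argument uses the covering assumption at one radius only, and it needs neither the uniqueness of $h_*$ nor the common mean. Like the original theorem, it concerns the choice of a baseline for a fixed policy and does not address the joint convergence of policy and baseline.

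# Supplementary Materials

## 5 Proofs

Dividing all functions, as well as $b$, $c$ and $u$, by $8b$ divides both sides of (2) by $64b^2$. So for part (a) we may assume $b=1/8$. Write

$$
\Delta(h):=V(h)-V(h_*),\quad \Delta_K(h):=V_K(h)-V_K(h_*),\quad \ell_h:=q_h-q_{h_*},\quad N:=(c/u)^\alpha .
$$

Every $h\in\mathcal H$ has $\|h(x)-h(y)\|\le1/4$, and hence $0\le q_h\le 1/32$. Factoring a difference of squares, we get for all $h,f\in\mathcal H$

$$
|\ell_h|\le\tfrac1{32},\qquad |\ell_h(x,y)-\ell_f(x,y)|\le\tfrac14\,\|(h-f)(x)-(h-f)(y)\|. \tag{4}
$$

Let $m:=\lfloor K/4\rfloor$. Shuffle the sample by an independent uniform permutation, keep the first $2m$ points, and replace the others by fresh independent draws from $P$. The resulting sequence $W=(W_1,\dots,W_K)$ is again i.i.d. with law $P$. For $i=1,\dots,m$, form an old pair and a fresh pair,

$$
Y_i:=(W_{2i-1},W_{2i}),\qquad Y_i':=(W_{2m+2i-1},W_{2m+2i}).
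$$

The proof consists of a lower and an upper bound for

$$
S(h,W):=\sum_{i=1}^m\Big[\ell_h(Y_i')-\ell_h(Y_i)-4\,\ell_h(Y_i')^2\Big],
$$

where an empty sum is zero. We write $\mathbb E'$ for integration over the permutation and the fresh points, with $X_1,\dots,X_K$ held fixed.

### 5.1 Bound for the Conditional Mean

**Lemma 2.** *For every $h\in\mathcal H$, $\ \mathbb E'S(h,W)\ge\frac m2\big(\Delta(h)-2\Delta_K(h)\big)$.*

$\triangleright$ Put $g:=h-h_*$. By Assumption 2, for $s\in(0,1]$,

$$
0\le V(h_*+sg)-V(h_*)=s\Delta(h)-s(1-s)V(g).
$$

Dividing by $s$ and letting $s\to0$ gives $V(g)\le\Delta(h)$. Taking $f=h_*$ in (4) gives $\ell_h^2\le q_g/8$. Hence, by (1),

$$
\mathbb E'\ell_h(Y_i')=\Delta(h),\qquad \mathbb E'\ell_h(Y_i)=\Delta_K(h),\qquad 4\,\mathbb E'\ell_h(Y_i')^2\le\tfrac12V(g)\le\tfrac12\Delta(h).
$$

Summing over $i$ proves the claim. $\square$

### 5.2 Bounding the Supremum

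**Lemma 3.** $\ \mathbb E\sup_{h\in\mathcal H}e^{S(h,W)}\le Ne^{Ku}$.

$\triangleright$ Let $\varepsilon$ be uniform on $\{0,1\}^m$ and independent of $W$. Obtain $W^\varepsilon$ from $W$ by swapping $Y_i$ with $Y_i'$ whenever $\varepsilon_i=1$. Since $W^\varepsilon$ has the same law as $W$, it suffices to show that $\mathbb E_\varepsilon\sup_he^{S(h,W^\varepsilon)}\le Ne^{Ku}$ for almost every fixed $W$.

Apply Assumption 3 to the sample $W$, and pick a member of $\mathcal H$ in each covering ball that meets $\mathcal H$. This gives a set $\mathcal F\subset\mathcal H$, not depending on $\varepsilon$, with $|\mathcal F|\le N$. Each $h\in\mathcal H$ is within empirical $L^2$-distance $2u$ of some $f\in\mathcal F$. The map $z\mapsto z-4z^2$ is $2$-Lipschitz on $[-\frac1{32},\frac1{32}]$, and the pairs are disjoint. So (4) and the Cauchy–Schwarz inequality give, for every $\varepsilon$,

$$
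S(h,W^\varepsilon)-S(f,W^\varepsilon)\le\frac12\sum_{k=1}^K\|h(W_k)-f(W_k)\|\le Ku. \tag{5}
$$

For a fixed $f\in\mathcal F$, the mean $\mathbb E_\varepsilon e^{S(f,W^\varepsilon)}$ is a product of $m$ factors. With $v=\ell_f(Y_i')$ and $w=\ell_f(Y_i)$, the $i$-th factor is

$$
\frac{e^{v-w-4v^2}+e^{w-v-4w^2}}2=e^{-2(v^2+w^2)}\cosh\big((v-w)(1-2v-2w)\big)\le1. \tag{6}
$$

Here we used $\cosh z\le e^{z^2/2}$, $(v-w)^2\le2(v^2+w^2)$ and $(1-2v-2w)^2\le(9/8)^2\le2$. By (5) and (6),

$$
\mathbb E_\varepsilon\sup_{h\in\mathcal H}e^{S(h,W^\varepsilon)}\le e^{Ku}\sum_{f\in\mathcal F}\mathbb E_\varepsilon e^{S(f,W^\varepsilon)}\le Ne^{Ku}.\qquad\square
$$

### 5.3 Proof of the Main Theorem

$\triangleright$ **(a)** Let $Z:=\sup_{h\in\mathcal H}\big(\Delta(h)-2\Delta_K(h)\big)$. Lemma 2, Jensen's inequality and Lemma 3 give, in this order,

$$
\mathbb Ee^{mZ/2}\le\mathbb E\sup_he^{\mathbb E'S(h,W)}\le\mathbb E\sup_he^{S(h,W)}\le Ne^{Ku}.
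$$

We have $Z\ge0$ because $h_*\in\mathcal H$, and $Z\le3/32$ by (1) and (4). Therefore $KZ/8\le(m+1)Z/2\le mZ/2+\log2$, so that $\mathbb Ee^{KZ/8}\le2Ne^{Ku}$. By Markov's inequality, with probability at least $1-2e^{-t}$,

$$
Z\le\frac8K(\log N+t)+8u .
$$

This is (2) for $b=1/8$.

**(b)** Return to general $b$ and apply (2) with $u=b/K$ and $h=h_K$. Since $V_K(h_K)\le V_K(h_*)$ and $1/8\le\alpha\log2$,

$$
V(h_K)-V(h_*)\le\frac{512b^2}K\Big(\alpha\log\frac{2cK}b+t\Big).
$$

Assumption 3 at radius $b$ forces $c\ge b$, so $\log(2cK/b)\le\log_2(4c/b)\log K$ for $K\ge2$. Bounding the sum by twice its larger term yields (3). $\square$
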